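# On the Cost of a Muon Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon orthogonalizes an $m\times n$ momentum matrix, $m\ge n$, at every step, using about $mn^2$ operations. The analysis of Chang et al. shows that descent needs only a bound on the norm of the direction and a bound on its alignment with the momentum. We study the cost of producing a direction of spectral norm at most one that captures a fraction $\alpha$ of the nuclear norm. The existing low-rank, row-sampling and blockwise constructions need order $\alpha^2mn^2$ operations or more. We give a randomized method that uses the original Newton–Schulz coefficients and needs $\widetilde O(mn+\alpha^4mn^2)$ operations. The alignment available in nearly linear time thus rises from $n^{-1/2}$ to $n^{-1/4}$.

We prove that the exponent four is optimal in two models. For methods that process disjoint blocks in arbitrary orthonormal bases, the bound on block work is tight up to a constant. For methods that add arbitrary polynomially bounded functions of oblivious linear sketches, it is tight up to logarithms. The second proof also shows that approximating the nuclear norm of an $n\times n$ matrix within a factor $A$ requires $\widetilde\Omega(n^2/A^4)$ linear measurements. Under spectral smoothness and with exact gradients, the optimizer arithmetic needed to reach a stationary point falls from order $mn^2$ to $\widetilde O(mn^{3/2})$.

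**Keywords:** Muon, matrix orthogonalization, Newton–Schulz iteration, linear sketching, lower bounds

## 1 Introduction

Muon (Jordan et al., 2024) replaces a momentum matrix by an approximation of its polar factor. This takes a factor $n$ more arithmetic than reading the matrix. Several methods therefore orthogonalize something smaller: a low-rank approximation (Ahn et al., 2025a; He et al., 2025), a subset of the rows (Ahn et al., 2025b), or separate blocks (Boreiko et al., 2025; Khaled et al., 2025). Their outputs can be far from the polar factor, so approximation error is a poor way to compare them.

Chang et al. (2025) provide a better measure. They analyze the practical Newton–Schulz (NS) iteration, which does not converge, through an invariant interval and a monotone lower envelope. This yields a norm bound and an alignment bound for every spectrum, and these two bounds suffice for convergence. We take them as the specification of a computational problem.

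**Definition 1.** A randomized map $M\mapsto O(M)$ on $\mathbb R^{m\times n}$ has *alignment* $\alpha$ if, for every $M$,
$$
\|O(M)\|_2\le1\ \text{ always},\qquad \mathbb E\langle M,O(M)\rangle\ge\alpha\|M\|_* .
$$

Under spectral smoothness, alignment $\alpha$ multiplies the iteration bound by $\alpha^{-2}$. Each earlier method in Table 1 saves at most a factor of order $\alpha^{-2}$ per step, so none of them reduces the total. Is this exchange rate unavoidable, and if not, what is the best rate that blocks and sketches allow? We show that it is the fourth power.

**Table 1.** One orthogonalization of an $n\times n$ matrix with classical products. Constants and logarithms are omitted.

| Direction | Worst-case alignment | Arithmetic | Cost of alignment $\alpha\ge n^{-1/2}$ |
|---|---|---|---|
| Frobenius normalization | $n^{-1/2}$ | $n^2$ | – |
| Full NS (Chang et al., 2025) | $1$ | $n^3$ | $n^3$ |
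| Rank-$k$ truncation$^a$ | $\le k/n$ | $n^2k$ | $\ge\alpha n^3$ |
| $k$ selected rows$^a$ | $\le k/n$ | $n^2+nk^2$ | $\ge\alpha^2n^3$ |
| Strips of width $b$ $^a$ | $\sqrt{b/n}$ | $n^2b$ | $\alpha^2n^3$ |
| **Theorem 2** | $\sqrt{b/n}$ | $n^2+nb^2$ | $n^2+\alpha^4n^3$ |
| **Theorems 3 and 4**$^b$ | | | $\ge\alpha^4n^3$ |

$^a$ These rows describe a single call and are derived in Section 3.1. They do not account for error feedback or periodic full steps.
$^b$ In the models of Section 3.1.

The contributions are as follows.

- We give an algorithm with alignment $\frac14\sqrt{b/n}$ that runs NS on only $m/b$ matrices of size $b\times b$.
- We prove a matching lower bound for disjoint blocks of any shapes and arbitrary block solvers.
- We extend the lower bound, up to logarithms, to overlapping general linear sketches. It identifies both how large the sketches must be and how much output the large ones must produce.
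- We obtain convergence guarantees for the new direction and a nearly tight lower bound for sketching the nuclear norm.

• **Organization.** Section 2 discusses earlier work. Section 3 defines the models and the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A separates the new arguments from the borrowed ones. Appendices B–G contain the proofs, and Appendix H lists open questions.

• **Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Throughout, $m\ge n$. A Gaussian matrix or vector has independent $N(0,1)$ entries. For a subspace $\mathcal V$ of matrices, $\mathcal P_{\mathcal V}$ is the orthogonal projector onto it. TV is the total variation distance between laws. The exponent $\tau\in[2,3]$ is such that a $b\times b$ product is charged $O(b^\tau)$ operations; classical multiplication has $\tau=3$. Arithmetic is exact, and tildes hide logarithmic factors.

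## 2 Related Work

### 2.1 Cheaper and Inexact Orthogonalization

One approach improves the polynomial applied to the full matrix (Amsel et al., 2025; Du and Su, 2026). It reduces the number of products but keeps their size. The methods cited in Section 1 reduce the size, and they are the closest algorithms to ours.

Convergence with inexact directions has been proved through approximation error (Shulgin et al., 2025; Kim and Oh, 2026) and through alignment (Takezawa et al., 2025; Chang et al., 2025; Peng et al., 2026). Those papers analyze a given map or error model. Here the map is chosen to minimize the cost of a prescribed alignment.

### 2.2 Sketching the Nuclear Norm

Li et al. (2014) studied how many linear measurements are needed to estimate the nuclear norm and left a polynomial gap. Li and Woodruff (2017) showed that $\widetilde O(n^2/A^4)$ measurements give an $A$-approximation. Their lower bounds concern embeddings by left and right multiplication. With full access to a dense square matrix, the value of the norm can be approximated in nearly linear time (Dereziński and Sidford, 2025).

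A Muon step needs a matrix that certifies this value. A single small two-sided sketch cannot supply one, because its polar factor has low rank. Our algorithm combines many mutually orthogonal sketches.

## 3 Revisiting the Orthogonalization Step

### 3.1 Block Methods and Sketch Methods

In both models, every object may depend on a shared random seed that is independent of $M$. The solvers $\Phi_j$ are arbitrary measurable maps.

▶ **Model 1: block methods.** The matrices $L_j\in\mathbb R^{m\times p_j}$ and $R_j\in\mathbb R^{n\times q_j}$ have orthonormal columns. For $i\ne j$, either $L_i^\top L_j=0$ or $R_i^\top R_j=0$. The output is
$$
O(M)=\sum_jL_j\,\Phi_j(L_j^\top MR_j)\,R_j^\top .\tag{1}
$$
We charge each block the cost of forming its smaller Gram matrix by square products:
$$
W_\tau=\mathbb E\sum_jp_jq_j\min\{p_j,q_j\}^{\tau-2}.
$$
This model contains entrywise maps, row normalization, random row sampling, strips and tiles, in any orthonormal bases.

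▶ **Model 2: sketch methods.** Solver $j$ reads $\mathcal A_jM$, where $\mathcal A_j:\mathbb R^{m\times n}\to\mathbb R^{D_j}$ is linear. It returns a matrix in a subspace $\mathcal U_j$ of dimension $d_j$. For a fixed $\Gamma\ge1$,
$$
O(M)=\sum_j\Phi_j(\mathcal A_jM),\qquad\sum_j\sup_y\|\Phi_j(y)\|_F\le\Gamma .\tag{2}
$$
The sketches may overlap and the outputs may cancel. Our bound depends only on $\log\Gamma$. We charge a solver as a square block with the same number of entries:
$$
W'_\tau=\mathbb E\sum_j\max\{D_j,d_j\}^{\tau/2}.
$$

The three earlier reductions in Table 1 can be checked directly. A direction of rank $k$ has alignment at most $k/n$ on $M=I_n$. This covers truncation and row selection.

For $P=n/b$ column strips, the concatenated polar factors have norm at most $\sqrt P$. Their inner product with $M$ is at least $\|M\|_*$, which gives alignment $P^{-1/2}$. For the converse, let $b\ge2$ and replace the first column of every strip of $I_n$ by $e_1$. Each strip of the resulting matrix $M$ is already orthonormal, so the method returns a multiple of $M$. Its alignment is at most
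$$
\frac{\|M\|_F^2}{\|M\|_2\|M\|_*}=\frac{n}{\sqrt P\,(n-P+\sqrt P)}\le\frac2{\sqrt P}.
$$

### 3.2 Newton–Schulz on Mixed Blocks

Let $\phi(s)=3.4445s-4.7750s^3+2.0315s^5$ be the polynomial of Jordan et al. (2024). The map $\operatorname{NS}_K(Y)$ applies the $K$-fold composition $\phi^{\circ K}$ to the singular values of $Y/\|Y\|_F$, and $\operatorname{NS}_K(0)=0$. It uses $3K$ matrix products.

For the algorithm, let $b\le n\le m$ be powers of two. Other matrix sizes are handled by padding with zeros and cropping the output. Cropping preserves the inner product with $M$ and cannot increase the spectral norm.

> **Algorithm 1: Mixed-block Newton–Schulz**
>
> **Input:** $M\in\mathbb R^{m\times n}$ and a block size $b$. Set $N=m/b$ and $K=\max\{1,\lceil\log_3b\rceil\}$.
>
> 1. Draw a uniform $m\times m$ permutation matrix $\Pi$ and independent uniform signs $\epsilon_1,\dots,\epsilon_m$.
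> 2. With $H$ the $N\times N$ Walsh–Hadamard sign matrix, set $F=N^{-1/2}(H\otimes I_b)\operatorname{diag}(\epsilon)\Pi$.
> 3. Let $F_i$ be the $i$th group of $b$ rows of $F$, and $E_j$ the $j$th group of $b$ columns of $I_n$. Define $j(i)\in\{1,\dots,n/b\}$ by $j(i)\equiv i\pmod{n/b}$.
> 4. For $i=1,\dots,N$, compute $Z_i=\frac45\operatorname{NS}_K(F_iME_{j(i)})$.
>
> **Output:** $O=\sqrt{n/m}\,\sum_{i=1}^NF_i^\top Z_iE_{j(i)}^\top$.

For a square matrix, the algorithm mixes the rows, orthogonalizes the diagonal blocks, discards the other blocks, and undoes the mixing.

The strip method loses a factor $\sqrt{n/b}$ because different strips may point in the same directions. Algorithm 1 loses the same factor by sketching each strip. Its sketches have orthogonal row spaces, so no further loss occurs when the results are combined. The alignment is therefore of the same order, while each subproblem shrinks from $n\times b$ to $b\times b$.

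## 4 Complexity Analysis

### 4.1 Cost of Alignment

#### 4.1.1 Upper Bound

**Theorem 2.** *For all fixed $M,S\in\mathbb R^{m\times n}$, the output $O=O(M)$ of Algorithm 1 satisfies*
$$
\|O\|_2\le1,\qquad
\mathbb E\langle M,O\rangle\ge\frac14\sqrt{\frac bn}\,\|M\|_*,\qquad
\mathbb E|\langle S,O\rangle|\le\sqrt b\,\|S\|_F .\tag{3}
$$
*The algorithm uses $O\big(mn\log(2m)+mb^{\tau-1}\log(2b)\big)$ operations. It belongs to both models, with $W_\tau=W'_\tau=mb^{\tau-1}$ and $\Gamma=m$.*

The proof is in Appendices B and C.

**Remark.** For $n^{-1/2}\le\alpha\le1/4$, let $b$ be the least power of two with $b\ge16\alpha^2n$. The cost is then
$$
\widetilde O\big(mn+m(\alpha^2n)^{\tau-1}\big),
$$
which is $\widetilde O(mn+\alpha^4mn^2)$ for classical products. Taking $b\asymp\sqrt n$ gives alignment of order $n^{-1/4}$ in nearly linear time.

#### 4.1.2 Lower Bounds

**Theorem 3.** *Every block method with alignment $\alpha\ge7/\sqrt n$ satisfies*
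$$
W_\tau\ge\frac{m(\alpha^2n)^{\tau-1}}{2304}.
$$

The proof is in Appendix D.

**Remark.** When $m$ and $n$ are powers of two, the least block work is therefore $\Theta\big(m(\alpha^2n)^{\tau-1}\big)$ for all $7/\sqrt n\le\alpha\le1$. For $\alpha>1/4$, the upper bound comes from the exact polar factor of the whole matrix.

Theorem 3 leaves open whether many small overlapping sketches could replace the large blocks. The next theorem rules this out.

**Theorem 4.** *Consider a sketch method with alignment $\alpha$. Put $\ell=\lceil30+6\log_2(mn\Gamma)\rceil$. For every integer $D\ge1$,*
$$
\alpha\le\frac{85\,\ell^{3/2}D^{1/4}}{\sqrt n}+3\sqrt{\frac{d(D)}{mn}},
\qquad d(D):=\mathbb E\sum_{j:\,D_j\ge D}d_j .\tag{4}
$$
*In particular, suppose $\alpha\ge170\,\ell^{3/2}/\sqrt n$, and let $D_*=\lfloor\alpha^4n^2/(170^4\ell^6)\rfloor$. Then, for a universal constant $c>0$,*
$$
d(D_*)\ge\frac{\alpha^2mn}{36},\qquad W'_\tau\ge c\,\ell^{-3}\,m(\alpha^2n)^{\tau-1}.
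$$

The proof is in Appendices E and F.

**Remark.** For polynomial $\Gamma$, some solvers must read $\widetilde\Omega(\alpha^4n^2)$ measurements, however many smaller solvers there are. These large solvers must together produce $\Omega(\alpha^2mn)$ output coordinates. Algorithm 1 matches both bounds, with $b^2$ inputs per solver and $mb$ outputs in total.

The same hard distributions give a bound for estimating the norm itself.

**Corollary 5.** *Let $n\ge20$ and $A\ge1$. Suppose an estimator reads $D\ge1$ random oblivious linear measurements. Suppose that for every $M\in\mathbb R^{n\times n}$ it returns a number in $[\|M\|_*,A\|M\|_*]$ with probability at least $2/3$. Then, for a universal constant $c>0$,*
$$
D\ge\frac{c\,n^2}{A^4\log^6n}.
$$

This matches the upper bound of Li and Woodruff (2017) up to logarithms. The proof is in Appendix F.

### 4.2 Convergence with Mixed Blocks

We consider $X_{t+1}=X_t-\eta_tO(M_t)$, where Algorithm 1 uses fresh randomness at each step.

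**Assumption 6.** The gap $\Delta=f(X_1)-\inf f$ is finite and positive, and $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_2$ for all $X,Y$.

**Assumption 7.** The samples $\xi_t$ are independent. The stochastic gradients are unbiased and satisfy
$$
\mathbb E\|\nabla f(X;\xi)-\nabla f(X)\|_F^2\le\sigma^2,\qquad
\mathbb E\|\nabla f(X;\xi)-\nabla f(Y;\xi)\|_F^2\le\bar L^2\|X-Y\|_2^2 .
$$

**Theorem 8.** *Suppose Assumption 6 holds, and let $\mathcal G_T=T^{-1}\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*$.*

1. *If $M_t=\nabla f(X_t)$ and $\eta_t=\sqrt{2\Delta/(LT)}$, then*
$$
\mathcal G_T\le\sqrt{\frac{32\,n\Delta L}{bT}} .
$$
2. *Suppose Assumption 7 also holds. Set $a_t=t^{-2/3}$, $\eta_t=\eta a_t$ with $\eta>0$, $M_1=\nabla f(X_1;\xi_1)$, and*
$$
M_t=\nabla f(X_t;\xi_t)+(1-a_t)\big(M_{t-1}-\nabla f(X_{t-1};\xi_t)\big).
$$
*With $V=8\bar L^2\eta^2+2\sigma^2$, every $T\ge1$ satisfies*
$$
\mathcal G_T\le\frac1{T^{1/3}}\left[4\sqrt{\frac nb}\Big(\frac\Delta\eta+2L\eta\Big)+5\sqrt{3nV}\,(1+\ln T)\right].
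$$

The proof is in Appendix G.

**Remark.** In part 1, take $b\asymp\sqrt n$ and classical products. For $\varepsilon^2\le\Delta L$, reaching $\mathcal G_T\le\varepsilon$ takes $\widetilde O(mn^{3/2}\Delta L\varepsilon^{-2})$ optimizer operations. The corresponding bounds for full Muon and for normalized gradient descent have $mn^2$ in place of $mn^{3/2}$.

The bound on gradient evaluations is $\sqrt n$ times that of full Muon and $1/\sqrt n$ times that of gradient descent. The gain over full Muon therefore applies when orthogonalization dominates the cost of a gradient. In part 2, the tracking term does not depend on $b$.

## 5 Conclusion

A Muon direction with alignment $\alpha$ can be computed in $\widetilde O(mn+\alpha^4mn^2)$ operations. The fourth power is optimal for block methods and, up to logarithms, for polynomially bounded sums of functions of oblivious linear sketches. The saving per step exceeds the factor $\alpha^{-2}$ lost in the iteration bound, so the total optimizer arithmetic decreases.

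## Appendix A. Clarification of Theoretical Novelty

▶ **Relation to Chang et al. (2025).** The use of alignment and norm bounds for the practical NS map is theirs, as is the envelope (5). Both are needed here. Our output is generally far from the polar factor. Our square sketches can also have arbitrarily small singular values, so the block solver needs a guarantee for every spectrum. Part 2 of Theorem 8 uses their schedule for the STORM estimator of Cutkosky and Orabona (2019).

▶ **Relation to sketching algorithms.** Up to scale, each $F_i$ is a balanced CountSketch (Charikar et al., 2002; Clarkson and Woodruff, 2013). The moment calculation in Lemma 10 is of the kind used by Nelson and Nguyen (2013), and randomized Hadamard mixing is due to Ailon and Chazelle (2006). The distortion $\sqrt{n/b}$ appears for norm estimation in Li and Woodruff (2017). The new step is to assign mutually orthogonal sketches to the strips and assemble a direction of bounded spectral norm.

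▶ **Relation to lower-bound techniques.** Moment matching is classical (Lepski et al., 1999; Cai and Low, 2011). Extrapolation to zero by Chebyshev polynomials appears in Wu and Yang (2019). A truncated second-moment bound for sketches of a spiked Gaussian matrix appears in Li and Woodruff (2016). We combine these tools across dyadic noise levels and add an exchange argument that handles all small solvers at once.

Regarding Corollary 5, we recall a recent announcement of a nearly quadratic bound for factors close to one. We could not consult it and claim no priority in that regime.

▶ **Scope.** To our knowledge, Theorems 2–4 are new. The question is motivated by the methods of Section 2.1, and its formulation here is ours. The lower bounds cover one round of sketches chosen independently of $M$. They do not cover arbitrary arithmetic circuits. An unrestricted bound $n^{2+\Omega(1)}$ would imply that the matrix multiplication exponent exceeds two, since full NS uses $O(\log n)$ products. We report no experiments.

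## Appendix B. Lemmas for Theorem 2

We use the following estimate of Chang et al. (2025, appendix "Actual-Coefficient Newton–Schulz Geometry"). For $K\ge1$ and $0\le s\le1$,
$$
\min\{3^Ks,\tfrac23\}\le\phi^{\circ K}(s)\le\tfrac54 .\tag{5}
$$
It holds because $\phi$ maps $[0,5/4]$ into itself and dominates the monotone function $\min\{3s,2/3\}$ there. The next lemma is a simplified form of their nuclear-norm bound.

**Lemma 9.** *Let $Y\in\mathbb R^{b\times b}$, $K\ge1$, $3^K\ge b$ and $Z=\frac45\operatorname{NS}_K(Y)$. Then $\|Z\|_2\le1$ and $\langle Y,Z\rangle\ge\frac49\|Y\|_*$.*

*Proof.* The norm bound follows from (5). For the alignment, assume $\|Y\|_F=1$, and let $s_i$ be the singular values of $Y$. With $g=3^K$, completing the square gives $s\min\{gs,2/3\}\ge\frac23s-\frac1{9g}$. Hence
$$
\langle Y,\operatorname{NS}_K(Y)\rangle\ge\frac23\sum_is_i-\frac b{9g}\ge\frac59\sum_is_i,
$$
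because $b\le g$ and $\sum_is_i\ge1$. ∎

**Lemma 10.** *For every fixed $A\in\mathbb R^{m\times b}$ and every $i$,*
$$
\mathbb E\|F_iA\|_F^2=\frac bm\|A\|_F^2,\qquad
\mathbb E\|F_iA\|_*\ge\sqrt{\frac b{3m}}\,\|A\|_* .
$$

*Proof.* The case $m=1$ is trivial. Put $C=\sqrt N F_i$. Each column of $C$ has one nonzero entry. Given $\Pi$, these entries are independent uniform signs $\zeta_r$. Let $\chi_{rs}$ indicate that columns $r$ and $s$ have their nonzero entries in the same row. For $r\ne s$,
$$
p:=\mathbb E\chi_{rs}=\frac{N-1}{m-1}\le\frac1b .
$$

Write $A=U\Sigma V^\top$, where $U\in\mathbb R^{m\times b}$ has orthonormal columns and rows $u_r^\top$. Set
$$
W=U^\top C^\top CU=I+\sum_{r\ne s}\zeta_r\zeta_s\chi_{rs}u_ru_s^\top .
$$
Then $\mathbb EW=I$, which gives the Frobenius identity. Moreover,
$$
\begin{aligned}
\mathbb E(W-I)^2
&\overset{(\circ)}=p\sum_{r\ne s}\big(\|u_s\|^2u_ru_r^\top+\langle u_r,u_s\rangle u_ru_s^\top\big)\\
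&\overset{(\star)}=p\Big((b+1)I-2\sum_r\|u_r\|^2u_ru_r^\top\Big)\preceq2I .
\end{aligned}
$$
Step $(\circ)$ keeps the terms whose signs pair up, and $(\star)$ uses $\sum_ru_ru_r^\top=I$. Thus $\mathbb EW^2\preceq3I$.

The inequality $3y-y^3\le2$ for $y\ge0$, taken at $y=\sqrt{x/3}$, gives
$$
\sqrt x\ge\frac{\sqrt3}2x-\frac{x^2}{6\sqrt3}\qquad(x\ge0).
$$
Applying it to the eigenvalues of $W$ yields $\mathbb EW^{1/2}\succeq I/\sqrt3$. Finally,
$$
\mathbb E\|CA\|_*=\mathbb E\|W^{1/2}\Sigma\|_*\ge\mathbb E\operatorname{tr}(W^{1/2}\Sigma)\ge\|A\|_*/\sqrt3 .\qquad∎
$$

## Appendix C. Proof of Theorem 2

The matrix $F$ is orthogonal, and each strip index occurs $m/n$ times among the $j(i)$. Lemma 9 therefore gives
$$
O^\top O=\frac nm\sum_iE_{j(i)}Z_i^\top Z_iE_{j(i)}^\top\preceq I .
$$
For the alignment,
$$
\begin{aligned}
\mathbb E\langle M,O\rangle
&\overset{(\circ)}\ge\frac49\sqrt{\frac nm}\sum_i\mathbb E\|F_iME_{j(i)}\|_*\\
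&\overset{(\star)}\ge\frac4{9\sqrt3}\sqrt{\frac bn}\sum_j\|ME_j\|_*
\ge\frac14\sqrt{\frac bn}\,\|M\|_* .
\end{aligned}
$$
Here $(\circ)$ is Lemma 9, $(\star)$ is Lemma 10, and the last step uses the triangle inequality.

Since $\sum_i\|Z_i\|_F^2\le m$, Cauchy–Schwarz and Lemma 10 give
$$
\mathbb E|\langle S,O\rangle|\le\sqrt n\Big(\sum_i\mathbb E\|F_iSE_{j(i)}\|_F^2\Big)^{1/2}=\sqrt b\,\|S\|_F .
$$

The fast Walsh–Hadamard transform applies $F$ or $F^\top$ to an $m\times n$ matrix in $O(mn\log(2m))$ operations. The NS iterations use $3Km/b$ products of size $b$. The output has the form (1) with $L_i=F_i^\top$ and $R_i=E_{j(i)}$. It also has the form (2) with $D_i=d_i=b^2$, and its $m/b$ summands each have Frobenius norm at most $\sqrt b$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 11.** *If $G\in\mathbb R^{m\times n}$ is Gaussian and $X$ is fixed, then*
$$
\mathbb E\|G+X\|_*\ge n\sqrt{m/3},\qquad\operatorname{Var}\|G+X\|_*\le n .
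$$

*Proof.* Symmetry and convexity give $\mathbb E\|G+X\|_*\ge\mathbb E\|G\|_*$. The singular values $s_i$ of $G$ satisfy $\mathbb E\sum s_i^2=mn$ and $\mathbb E\sum s_i^4=mn(m+n+1)$. Hölder's inequality gives
$$
\mathbb E\sum_is_i\ge\frac{mn}{\sqrt{m+n+1}}\ge n\sqrt{m/3}.
$$
The nuclear norm is $\sqrt n$-Lipschitz in the Frobenius norm, so the Gaussian Poincaré inequality gives the variance bound. ∎

*Proof of Theorem 3.* Let $k=\lfloor\alpha^2n/48\rfloor$. Then $k\ge1$ and $k\ge\alpha^2n/96$. Take independent Gaussian matrices $G\in\mathbb R^{m\times n}$, $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{n\times k}$. Put
$$
S=AB^\top/\sqrt k,\qquad M=G+S .
$$
Since $S$ has rank at most $k$, we have $\mathbb E\|S\|_*\le\sqrt{kmn}$. Alignment, Lemma 11 and $\|O\|_2\le1$ imply
$$
\mathbb E\langle G-S,O\rangle
=\mathbb E\langle M,O\rangle-2\,\mathbb E\langle S,O\rangle
\ge\frac{\alpha n}2\sqrt{\frac m3}.\tag{6}
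$$

We now bound how well one block can separate $G$ from $S$. Fix the seed and a block of size $p\times q$ with $q\le p$. Put $Y=L^\top MR$ and $W=R^\top BB^\top R/k$.

Given $B$, the rows of $L^\top GR$ and $L^\top SR$ are independent centered Gaussian vectors with covariances $I$ and $W$. Therefore
$$
Q:=\mathbb E[L^\top(G-S)R\mid Y,B]=Y(I+W)^{-1}(I-W).
$$
It follows that
$$
\begin{aligned}
\mathbb E\|Q\|_F^2
&=p\,\mathbb E\operatorname{tr}\big[(I-W)^2(I+W)^{-1}\big]\\
&\le p\min\big\{\mathbb E\|I-W\|_F^2,\ \mathbb E\operatorname{tr}(I+W)\big\}\\
&\overset{(\circ)}\le2pq\min\{q/k,1\}\le2pq\,(q/k)^{\tau-2}.
\end{aligned}
$$
Step $(\circ)$ uses $\mathbb EW=I$ and $\mathbb E\|I-W\|_F^2=q(q+1)/k$. If $p<q$, transpose and condition on $A$ instead.

Write $Z_j=\Phi_j(L_j^\top MR_j)$. The summands in (1) are mutually orthogonal, so $\sum_j\|Z_j\|_F^2=\|O\|_F^2\le n$. Conditioning separately in each summand and applying Cauchy–Schwarz gives
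$$
\mathbb E\langle G-S,O\rangle=\mathbb E\sum_j\langle Q_j,Z_j\rangle\le\sqrt{2nk^{2-\tau}W_\tau}.
$$
Comparison with (6) yields $W_\tau\ge\alpha^2mn\,k^{\tau-2}/24$. The bound $k\ge\alpha^2n/96$ completes the proof. ∎

## Appendix E. Lemmas for Theorem 4

We construct two random matrices whose nuclear norms differ greatly, although every small sketch of them has almost the same law. Throughout this appendix, $D,\ell\ge1$ are integers and $\rho=4\ell\sqrt D$.

**Lemma 12.** *There are nodes $v_0,\dots,v_\ell\in[1/(5\ell^2),1]$ and real weights $c_0,\dots,c_\ell$ such that*
$$
\sum_ic_i=1,\qquad\sum_ic_iv_i^s=0\quad(1\le s\le\ell),\qquad\sum_i|c_i|\le2 .
$$

*Proof.* Put $x_i=\cos(i\pi/\ell)$, $x_*=\cosh(1/\ell)$ and $v_i=(x_*-x_i)/(x_*+1)$. Then
$$
1\ge v_i\ge\tanh^2\!\big(1/(2\ell)\big)\ge1/(5\ell^2).
$$
Let $c_i$ be the value at $x_*$ of the $i$th Lagrange basis polynomial for the nodes $x_0,\dots,x_\ell$. Interpolation is exact in degree $\ell$, which gives the two identities. The sign of $c_i$ is $(-1)^i$, which is also the value of the Chebyshev polynomial $T_\ell$ at $x_i$. Hence $\sum_i|c_i|=T_\ell(x_*)=\cosh1<2$. ∎

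Set $u_i=v_i/(2\rho)$ and $c_i^\pm=\max\{\pm c_i,0\}$. Define
$$
J^\pm=\sum_{i=0}^\ell\sqrt{u_i}\sum_{r=1}^{\nu_i^\pm}a_{ir}^\pm(b_{ir}^\pm)^\top,\qquad
\nu_i^\pm\sim\operatorname{Poisson}(c_i^\pm/u_i).
$$
All counts and all Gaussian vectors $a_{ir}^\pm\in\mathbb R^m$, $b_{ir}^\pm\in\mathbb R^n$ are independent.

As a vector in $\mathbb R^{mn}$, the matrix $J^\pm$ is centered with covariance $(\sum_ic_i^\pm)I$. Lemma 12 gives $\sum_ic_i^+\le3/2$ and $\sum_ic_i^-\le1/2$. Since $u_i\ge1/(40\ell^3\sqrt D)$,
$$
\mathbb E\|J^+\|_*\le\sqrt{mn}\sum_i\frac{c_i^+}{\sqrt{u_i}}\le9.5\,\ell^{3/2}D^{1/4}\sqrt{mn}.\tag{7}
$$

**Lemma 13.** *Let $G$ be Gaussian and independent of $J^\pm$. For every subspace $\mathcal V$ of dimension at most $D$,*
$$
\operatorname{TV}\big(\mathcal P_{\mathcal V}(\sqrt2G+J^-),\ \mathcal P_{\mathcal V}(G+J^+)\big)\le\rho^22^{-\ell}.
$$

*Proof.* Work in orthonormal coordinates on $\mathcal V$, and let $\gamma$ be the standard Gaussian density there. Put $Z=\mathcal P_{\mathcal V}(ab^\top)$ for independent Gaussian vectors $a,b$. The vector $Z$ is symmetric and has identity covariance.

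**Step 1: moments of one jump.** For any matrix $B$ and integer $r\ge1$,
$$
\mathbb E\langle B,ab^\top\rangle^{2r}=(2r-1)!!\,\mathbb E\|Bb\|^{2r}
\le\big((2r-1)!!\big)^2\|B\|_F^{2r}\le(2r)!\,\|B\|_F^{2r}.\tag{8}
$$
The first inequality is Minkowski's inequality applied to $\|Bb\|^2$ in a singular basis of $B$.

Apply (8) to each coordinate of $Z$ and use Minkowski's inequality again. This gives $\mathbb E\|Z\|^{2\ell}\le(2\ell)!\,D^\ell\le(\rho/2)^{2\ell}$. Hence
$$
\mathbb E\big[\|Z\|^2\mathbf 1_{\|Z\|>\rho}\big]\le\rho^24^{-\ell}.\tag{9}
$$

**Step 2: reduction to one jump.** For $z\in\mathcal V$, let $\partial_z$ be the derivative along $z$, and define
$$
h_z(y)=\frac12\partial_z^2\gamma(y)-\sum_i\frac{c_i}{u_i}
\left[\frac{\gamma(y-\sqrt{u_i}z)+\gamma(y+\sqrt{u_i}z)}2-\gamma(y)\right].
$$
We have $\|\partial_z^2\gamma\|_{L^1}\le\sqrt2\|z\|^2$. By Taylor's formula, the $i$th bracket has $L^1$ norm at most $\frac{u_i}2\|\partial_z^2\gamma\|_{L^1}$. Therefore
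$$
\|h_z\|_{L^1}\le\tfrac3{\sqrt2}\|z\|^2,\tag{10}
$$
and $h=\mathbb Eh_Z$ is integrable.

The characteristic function of $\mathcal P_{\mathcal V}J^\pm$ is $e^{\psi^\pm}$, where
$$
\psi^\pm(\theta)=\sum_i\frac{c_i^\pm}{u_i}\big(\mathbb E\cos(\sqrt{u_i}\langle\theta,Z\rangle)-1\big).
$$
Set $\psi_0=\psi^+$ and $\psi_1=\psi^--\|\theta\|^2/2$. The two laws in the lemma have densities $p_1,p_0$ with Fourier transforms $\widehat\gamma e^{\psi_1}$ and $\widehat\gamma e^{\psi_0}$. Since $Z$ has identity covariance, $\widehat h=(\psi_1-\psi_0)\widehat\gamma$.

For $t\in[0,1]$, the function $e^{t\psi_1+(1-t)\psi_0}$ is the characteristic function of a probability measure $\pi_t$. That measure is a Gaussian law convolved with compound Poisson laws. Differentiation in $t$ and Fourier uniqueness give
$$
p_1-p_0=\int_0^1h*\pi_t\,dt .
$$
The total variation distance is thus at most $\frac12\|h\|_{L^1}$.

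**Step 3: cancellation of low orders.** Use the Hermite expansion
$$
\frac{\gamma(y-z)}{\gamma(y)}=\sum_{r\ge0}\frac{H_r(y;z)}{r!},\qquad
\int H_r(y;z)H_s(y;z')\gamma(y)\,dy=\mathbf 1_{r=s}\,r!\,\langle z,z'\rangle^r .
$$
Here $H_r$ is homogeneous of degree $r$ in $z$, and $H_2(\cdot\,;z)=\partial_z^2\gamma/\gamma$. The series converges in $L^2(\gamma)$, uniformly for bounded $z$. By Lemma 12,
$$
\frac{h_z}\gamma=-\sum_{r\ge\ell+2}\frac{e_r}{(2r)!}H_{2r}(\cdot\,;z),
\qquad e_r=\sum_ic_iu_i^{r-1},\qquad|e_r|\le2(2\rho)^{1-r}.
$$

Let $h^\circ=\mathbb E[h_Z\mathbf 1_{\|Z\|\le\rho}]$, and let $Z'$ be an independent copy of $Z$. Then
$$
\begin{aligned}
\|h^\circ\|_{L^1}^2\le\|h^\circ/\gamma\|_{L^2(\gamma)}^2
&=\sum_{r\ge\ell+2}\frac{e_r^2}{(2r)!}\,
\mathbb E\big[\langle Z,Z'\rangle^{2r}\mathbf 1_{\|Z\|\le\rho}\mathbf 1_{\|Z'\|\le\rho}\big]\\
&\overset{(\circ)}\le\sum_{r\ge\ell+2}e_r^2\rho^{2r}\le\frac43\rho^24^{-\ell}.
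\end{aligned}
$$
In $(\circ)$ we drop the second indicator, condition on $Z$, and apply (8) with $B=Z$ viewed as a matrix.

By (9) and (10), $\|h-h^\circ\|_{L^1}\le\frac3{\sqrt2}\rho^24^{-\ell}$. Since $\rho\ge4$ and $\ell\ge1$, the two estimates give $\|h\|_{L^1}\le2\rho^22^{-\ell}$. ∎

Lemma 13 halves the variance of the Gaussian component. Repeating it removes almost all of that component.

**Lemma 14.** *Suppose $2^\ell\ge n$. There are centered random matrices $S_{\rm hi},S_{\rm lo}\in\mathbb R^{m\times n}$ with the following properties.*

1. *Each has covariance at most $\frac32I$.*
2. *$S_{\rm hi}$ is the sum of a Gaussian matrix and an independent matrix.*
3. *$\mathbb E\|S_{\rm lo}\|_*\le24\,\ell^{3/2}D^{1/4}\sqrt{mn}$.*
4. *If $\dim\mathcal V\le D$, then $\operatorname{TV}(\mathcal P_{\mathcal V}S_{\rm hi},\mathcal P_{\mathcal V}S_{\rm lo})\le\delta:=16\,\ell^3D\,2^{-\ell}$.*

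*Proof.* Take a Gaussian matrix $G$ and copies $J_s^\pm$ of $J^\pm$, all independent. For $0\le t\le\ell$, put
$$
S_t=2^{-t/2}G+\sum_{s=1}^t2^{-s/2}J_s^++\sum_{s=t+1}^\ell2^{-s/2}J_s^- .
$$
Let $S_{\rm hi}$ have the law of $S_0$, and $S_{\rm lo}$ the law of $S_\ell$. Properties 1 and 2 follow from the construction.

Since $2^\ell\ge n$, we have $\mathbb E\|2^{-\ell/2}G\|_*\le\sqrt{mn}$. Together with (7) and $\sum_{s\ge1}2^{-s/2}<2.42$, this gives property 3.

The matrices $S_{t-1}$ and $S_t$ are obtained by adding the same independent matrix to
$$
2^{-t/2}(\sqrt2G+J_t^-)\qquad\text{and}\qquad2^{-t/2}(G+J_t^+).
$$
Lemma 13 bounds the distance between their projections by $\rho^22^{-\ell}$. Summing over $t=1,\dots,\ell$ gives property 4. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Since $\alpha\le1$, inequality (4) is trivial for $D>mn$. Assume $D\le mn$. The choice of $\ell$ gives $\ell^3\le2^{\ell/2}$ and $2^{\ell/2}\ge2^{15}(mn\Gamma)^3$. Hence Lemma 14 applies, and
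$$
4mn\Gamma\sqrt\delta\le1.\tag{11}
$$

Draw $S_{\rm hi}$ and $S_{\rm lo}$ independently of each other and of the seed. Run the method on $M=S_{\rm hi}+S_{\rm lo}$, and write $Q=S_{\rm hi}-S_{\rm lo}$.

Fix the seed. Let $\mathcal P$ project onto the sum of the spaces $\mathcal U_j$ with $D_j\ge D$. Then
$$
\langle M,O\rangle=2\langle S_{\rm lo},O\rangle+\langle\mathcal PQ,O\rangle+\langle Q,(I-\mathcal P)O\rangle.\tag{12}
$$
We bound the three terms in turn.

**The component of small nuclear norm.** Since $\|O\|_2\le1$, Lemma 14 gives
$$
2\,\mathbb E\langle S_{\rm lo},O\rangle\le48\,\ell^{3/2}D^{1/4}\sqrt{mn}.
$$

**The large solvers.** The covariance of $Q$ is at most $3I$, and $\|O\|_F\le\sqrt n$. Therefore
$$
\mathbb E\langle\mathcal PQ,O\rangle\le\sqrt{3n\operatorname{rank}\mathcal P}.
$$

**The small solvers.** Only solvers with $D_j<D$ contribute to $(I-\mathcal P)O$. Fix one of them and a standard basis matrix $e$. Put $\Gamma_j=\sup_y\|\Phi_j(y)\|_F$. Let $\mathcal V$ be spanned by $e$ and the $D_j$ measurement matrices of $\mathcal A_j$, so that $\dim\mathcal V\le D$. On $\mathcal V\times\mathcal V$, define
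$$
\Psi(x,y)=\langle e,x-y\rangle\,\big\langle e,(I-\mathcal P)\Phi_j(\mathcal A_j(x+y))\big\rangle .
$$
This function is antisymmetric, and $|\Psi(x,y)|\le\Gamma_j|\langle e,x-y\rangle|$.

Set $x=\mathcal P_{\mathcal V}S_{\rm hi}$ and $y=\mathcal P_{\mathcal V}S_{\rm lo}$. The contribution of the pair $(j,e)$ to the last term of (12) is exactly $\Psi(x,y)$.

By Lemma 14, we can couple $x$ with a variable $x'$ having the law of $y$ so that $\Pr(x\ne x')\le\delta$. Take the pair $(x,x')$ independent of $y$. Then $x'$ and $y$ are independent and identically distributed, so $\mathbb E\Psi(x',y)=0$. Consequently,
$$
|\mathbb E\Psi(x,y)|
\le\Gamma_j\,\mathbb E\big[(|\langle e,x-y\rangle|+|\langle e,x'-y\rangle|)\mathbf 1_{x\ne x'}\big]
\overset{(\circ)}\le4\Gamma_j\sqrt\delta .
$$
Step $(\circ)$ is Cauchy–Schwarz, with both second moments at most $3$. Summing over $j$ and the $mn$ choices of $e$, and using (11), gives
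$$
\mathbb E\langle Q,(I-\mathcal P)O\rangle\le1 .
$$

**Combining the bounds.** Average (12) over the seed. By Lemma 11 and property 2 of Lemma 14, $\mathbb E\|M\|_*\ge n\sqrt{m/3}$. Alignment and Jensen's inequality give
$$
\alpha n\sqrt{m/3}\le49\,\ell^{3/2}D^{1/4}\sqrt{mn}+\sqrt{3n\,d(D)} ,
$$
which implies (4).

For $D=D_*\ge1$, the first term of (4) is at most $\alpha/2$. Hence $d(D_*)\ge\alpha^2mn/36$. Finally,
$$
W'_\tau\ge D_*^{\tau/2-1}d(D_*),\qquad D_*\ge\frac{\alpha^4n^2}{2\cdot170^4\ell^6},
$$
and $\tau/2-1\le1/2$. This proves the bound on the work. ∎

*Proof of Corollary 5.* We may assume $D\le n^2$. Apply Lemma 14 with $m=n$ and $\ell=\lceil30+12\log_2n\rceil$, so that $\delta<1/10$.

By Markov's inequality, $\|S_{\rm lo}\|_*\le480\,\ell^{3/2}D^{1/4}n$ with probability at least $19/20$. For $S_{\rm hi}$, condition on its non-Gaussian summand. Lemma 11 and Chebyshev's inequality then give $\|S_{\rm hi}\|_*\ge n^{3/2}/4$ with probability at least $1-10/n^2\ge19/20$.

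Suppose $480A\,\ell^{3/2}D^{1/4}n<n^{3/2}/4$. Comparing the estimate with $n^{3/2}/4$ then identifies either distribution with probability at least $2/3-1/20$. The two joint laws of seed and sketch would have distance at least $7/30$. For every seed, however, their distance is at most $\delta<1/10$. This contradiction shows that
$$
D\ge\frac{n^2}{1920^4A^4\ell^6}.\qquad∎
$$

## Appendix G. Proof of Theorem 8

Put $\alpha=\frac14\sqrt{b/n}$, $O_t=O(M_t)$ and $S_t=M_t-\nabla f(X_t)$. Let $\mathbb E_t$ average over the fresh randomness of Algorithm 1 at step $t$. By (3) and $\|S_t\|_*\le\sqrt n\|S_t\|_F$,
$$
\mathbb E_t\langle\nabla f(X_t),O_t\rangle
\ge\alpha\|M_t\|_*-\sqrt b\,\|S_t\|_F
\ge\alpha\big(\|\nabla f(X_t)\|_*-5\sqrt n\,\|S_t\|_F\big).
$$
Assumption 6 and $\|O_t\|_2\le1$ give
$$
f(X_{t+1})\le f(X_t)-\eta_t\langle\nabla f(X_t),O_t\rangle+L\eta_t^2/2 .
$$
Taking expectations and summing yields
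$$
\sum_{t=1}^T\eta_t\mathbb E\|\nabla f(X_t)\|_*
\le\frac1\alpha\Big(\Delta+\frac L2\sum_{t=1}^T\eta_t^2\Big)+5\sqrt n\sum_{t=1}^T\eta_t\mathbb E\|S_t\|_F .\tag{13}
$$

**Case 1: exact gradients.** Here $S_t=0$. Substituting the constant step size into (13) proves part 1.

**Case 2: variance reduction.** Define
$$
U=\nabla f(X_{t+1};\xi_{t+1})-\nabla f(X_{t+1}),\qquad
U'=\nabla f(X_t;\xi_{t+1})-\nabla f(X_t).
$$
The tracking error satisfies
$$
S_{t+1}=(1-a_{t+1})S_t+a_{t+1}U+(1-a_{t+1})(U-U').
$$
Given the past, both noise terms are centered. Assumption 7 bounds the second moments of $U$ and $U-U'$ by $\sigma^2$ and $\bar L^2\eta_t^2$. With $A_t=\mathbb E\|S_t\|_F^2$ and $a_t\le2a_{t+1}$, we obtain
$$
A_{t+1}\le(1-a_{t+1})A_t+Va_{t+1}^2 .
$$

Since $a_{t+1}^{-1}-a_t^{-1}\le2/3$, we have $(1-a_{t+1})a_t\le a_{t+1}-a_{t+1}^2/3$. Induction from $A_1\le\sigma^2$ gives $A_t\le3Va_t$. Hence
$$
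\sum_{t=1}^T\eta_t\mathbb E\|S_t\|_F\le\eta\sqrt{3V}\,(1+\ln T).
$$
Insert this into (13), and use $\sum_t\eta_t^2\le4\eta^2$ and $\eta_t\ge\eta T^{-2/3}$ for $t\le T$. This proves part 2. ∎

## Appendix H. Future Work

The logarithmic factors in Theorem 4 may not be necessary. It is also open whether several adaptive rounds of classical block operations can beat the fourth power. Finally, the guarantees concern worst-case spectra in exact arithmetic, and Algorithm 1 remains to be tested on training momenta in low precision.
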